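# Subquadratic-Time Algorithms for Learning Chow-Liu Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The Chow-Liu algorithm fits a tree to a distribution on $d$ variables by estimating the mutual information of every pair, so its running time is quadratic in $d$. We show that this cost can be avoided. For every tree-structured distribution over a fixed alphabet, we find a Chow-Liu tree with accuracy $\epsilon$ on every edge in time $d^{1.59}\,\mathrm{poly}(1/\epsilon)$, using a number of samples that is nearly logarithmic in $d$. We make no assumption on the degrees of the tree or on the strength of the interactions. The output is within $\epsilon d$ of optimal in KL divergence, and it is the true tree whenever that tree is identifiable with margin greater than $\epsilon$. The same running time holds for all models of bounded treewidth, even with hidden variables, and a subquadratic bound holds for mixtures of them. Our exponent matches the best published one for finding a single correlated pair among independent bits. Finally, we show that some structure is necessary: under the Strong Exponential Time Hypothesis, no fixed exponent below 2 is possible for arbitrary distributions.

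## 1 Introduction

Research on learning graphical models has been very successful at reducing the number of samples. For many models on $d$ variables, $O(\log d)$ samples reveal the graph, so the whole data set has nearly linear size. Running time has not kept pace, because the standard algorithms examine every pair of variables. With a million genetic markers, for example, the data may fit on a laptop while the pairs number half a trillion.

The oldest instance of this gap is the algorithm of Chow and Liu [10], which outputs a maximum spanning tree of the pairwise mutual informations. Valiant [23] showed that one correlated pair hidden among independent bits can be found in time $d^{1.62}$, for any constant correlation. This task is called the *light bulb problem*. Bresler [7] raised the possibility of using Valiant's technique to learn graphical models in subquadratic time. The obstacle is that the technique lists correlated pairs only when they are rare, and in a tree as simple as a star every pair can be strongly correlated. To our knowledge, no exponent below 2 that is independent of the accuracy was known for general trees.

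Our starting point is the work of Bravo-Hermsdorff, Busa-Fekete, Ghavamzadeh, Muñoz Medina and Syed [6] on entropy estimation. Adapting an idea from [8], they replace the Chow-Liu computation by $O(1/\epsilon)$ connectivity problems, one for each threshold on the mutual information, and they explore each threshold graph by breadth-first search. Expanding one node takes $d$ estimates, so they can afford only a few short searches. This yields the weight of the tree but not the tree.

We use the same threshold searches to obtain the tree itself. We show that the mutual information matrix, although dense, has an entrywise approximation of nearly linear size that can be computed in subquadratic time. With this approximation, every search can be run to completion.

### 1.1 Our contributions

Let $\omega\in[9/4,3]$ be any number such that $n\times n$ matrices can be multiplied in $n^{\omega+o(1)}$ operations, and let $\zeta\in(0,1]$ be any constant. One may take $\omega=2.372$ [3], which gives $2\omega/3<1.582$. The bound $9/4$ in a recent preprint [19] would give $2\omega/3=3/2$.

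- An algorithm that finds an $\epsilon$-accurate Chow-Liu tree of any tree-structured distribution in time $d^{2\omega/3+\zeta}\,\mathrm{poly}(1/\epsilon)$ from $\mathrm{poly}(\log\log d/\epsilon)\log d$ samples. It also applies to latent trees, and to all models of bounded treewidth with hidden variables (Theorem 5.5).
- An algorithm with the same cost that approximates all $d^2$ mutual informations by a table of size $d^{1+\zeta}\,\mathrm{poly}(1/\epsilon)$ (Theorem 5.4).
- An extension to mixtures of $p$ such models with unrelated graphs, in time $d^{2-0.38/p}\,\mathrm{poly}(1/\epsilon)$ (Theorem 5.7).
- Two barriers. A smaller exponent for trees would carry over to the light bulb problem. A fixed exponent below 2 for arbitrary distributions would refute the Strong Exponential Time Hypothesis, or SETH (Theorem 5.8).

## 2 Related Work

The sample complexity of the Chow-Liu algorithm has been studied closely, both for learning the distribution [4, 11] and for recovering the tree [18]. Faster algorithms are known under extra assumptions. Meilă [16] assumes sparse data vectors. Lugosi et al. [15] assume an oracle for the covariances, which for distant variables can be far too small to estimate from few samples. Peixoto [20] surveys the quadratic barrier and gives a practical method whose subquadratic running time rests on a conjecture.

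Valiant's exponent for the light bulb problem was reduced to $2\omega/3$ by Karppa, Kaski and Kohonen [14]; see also [2]. We use their algorithm as a subroutine.

We borrow three other ideas. A set system with few distinct traces has an ordering in which its sets break into few intervals [9], and such orderings can be built by random sampling and partition refinement [12]. A matrix with similar rows can be handled through the differences between rows [5]. Finally, our rule for splitting a set of vectors adapts an argument from Indyk's $\ell_\infty$ nearest neighbor data structure [13].

## 3 Distributions and Chow-Liu Trees

Let $X=(X_1,\dots,X_d)$ have distribution $P$ on $[k]^d$. We write $P_{uv}$ for the $k\times k$ table of joint probabilities of $(X_u,X_v)$, allowing $u=v$, and we set
$$w(u,v)=I(X_u;X_v)\in[0,\log k].$$
Logarithms are natural unless a base is shown.

A distribution is *tree-structured* if it is proportional to a product of nonnegative functions, one for each edge of a tree on its variables. Two sets of variables that are separated in the tree by a third are then conditionally independent given the third.

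For a spanning tree $T$ of $[d]$, let $w(T)$ be the total weight of its edges. Let $P_T$ be the distribution structured by $T$ that has the same edge marginals as $P$. Chow and Liu [10] showed that
$$\mathrm{KL}(P\,\|\,P_T)=\sum_u H(X_u)-H(X)-w(T).\tag{1}$$

Our results cover a larger class. We say that $X$ has an *$r$-state tree representation* if there is a tree-structured vector $Y=(Y_z)_z$, with any finite number of coordinates and at most $r$ values per coordinate, such that each $X_u$ is a function of one coordinate $Y_{z(u)}$.

A tree-structured distribution has such a representation with $r=k$. A distribution that factorizes over a graph of treewidth $t$ has one with $r=k^{t+1}$: let $Y_z$ list the variables in bag $z$ of a tree decomposition. Hiding variables does not increase $r$.

## 4 Learning Algorithms and Evaluation Criteria

A learning algorithm receives independent samples of the whole vector $X$ and outputs a spanning tree $\hat T$. It knows $k$ and $r$, but not the representation. We use three criteria.

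- *Sample complexity:* the number $N$ of samples.
- *Running time:* the number of arithmetic operations and memory accesses.
- *Error:* we call $\hat T$ an *$\epsilon$-Chow-Liu tree* if, for all $u\ne v$, every edge $e$ on the path from $u$ to $v$ in $\hat T$ satisfies
$$w(e)\ge w(u,v)-\epsilon.$$

For $\epsilon=0$, this condition characterizes maximum spanning trees. For $\epsilon>0$, it is the guarantee of the classical algorithm when all of its estimates are accurate to $\epsilon/2$.

We treat $k$, $r$, $\zeta$ and the number $p$ of mixture components as constants, and we assume that $d$ is sufficiently large in terms of them. Hidden constants, and the degree of any polynomial written $\mathrm{poly}$, depend only on these constants. They do not depend on $P$.

## 5 Learning Chow-Liu Trees in Subquadratic Time

Let $\hat P_{uv}$ be the empirical version of $P_{uv}$, and define
$$\Delta_v(u,u')=\|\hat P_{uv}-\hat P_{u'v}\|_\infty .$$
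We think of $u$ and $u'$ as rows and of $v$ as a column. The plan is to find pairs of rows for which $\Delta_v(u,u')$ is tiny in almost every column, and then to list the exceptional columns.

### 5.1 Listing Correlations When They Are Rare

The following lemma is essentially the two-level algorithm of [14, Theorem 2.5]. We include a proof of the form that we need.

**Lemma 5.1.** *Fix an integer $L\ge1$. We are given $\sigma\in(0,1/2]$ and two families $(x_i)$ and $(y_j)$, each of at most $d$ vectors in $[-1,1]^N$. Let $\rho_{ij}=\langle x_i,y_j\rangle/N$, and let $Q$ be the number of pairs with $|\rho_{ij}|>\sigma^{L+1}$. There is an algorithm that, with probability at least $1-d^{-10}$, outputs exactly the pairs with $|\rho_{ij}|>\sigma$, together with their values, in time*
$$O\big((d^{2\omega/3}+Q\,d^{2\omega/9})\,d^{1/L}N\sigma^{-4}\big).$$

For symbols $a,a'\in[k]$, the difference $\hat P_{uv}(a,a')-\hat P_{u'v}(a,a')$ is the sample average of
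$$\big(\mathbf 1[X_u=a]-\mathbf 1[X_{u'}=a]\big)\cdot\mathbf 1[X_v=a'].$$
Given at most $d$ pairs $(u,u')$ and a set of columns, $k^2$ applications of the lemma therefore return all such differences that exceed $\sigma$ in absolute value. We call this procedure **List**.

### 5.2 Grouping Variables with Similar Rows

The structure of the distribution enters only through the next lemma. It says that the number of noticeably different rows grows linearly with the number of columns inspected.

**Lemma 5.2.** *Suppose $X$ has an $r$-state tree representation. Let $\gamma\in(0,1)$ and $\Lambda=2\lceil r^2/\gamma\rceil^{kr^2}$. For every $J\subseteq[d]$, there is a partition of $[d]$ into at most $\Lambda(|J|+1)$ parts such that $\|P_{uv}-P_{u'v}\|_\infty\le\gamma$ whenever $u$ and $u'$ share a part and $v\in J$.*

The algorithm does not know this partition. Rounding the empirical rows would not find it, since sampling noise can send nearly equal rows to different sides of many rounding boundaries. Instead, we split groups of rows across a gap and discard the rows that fall in the gap. Discarded rows are handled in a later pass.

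Fix an integer $L\ge2$, and set
$$\beta=1-\frac1L,\qquad h=\left\lceil\frac{\log\log_2(2d)}{\log(1/\beta)}\right\rceil=O(\log\log d).$$

**Lemma 5.3.** *Let $C$ be a nonempty collection of at most $d$ vectors with entries in $[-1,1]$, specified by their $Z$ nonzero entries, and let $\mu\in(0,1)$. In time $(|C|+Z)\,\mathrm{poly}(\log d/\mu)$, one can find disjoint nonempty subcollections $C_1,\dots,C_m$ such that:*

1. *each $C_i$ has $\ell_\infty$ diameter at most $2h\mu$;*
2. *vectors in different subcollections are at $\ell_\infty$ distance greater than $\mu$;*
3. *$\sum_i|C_i|^\beta\ge|C|^\beta$.*

We call this procedure **Refine**, and we call $\mu$ its margin.

### 5.3 Our Algorithm for Approximating All Mutual Informations

A *step table* consists of an ordering of $[d]$ and, for each column $v$, a nonnegative function $u\mapsto\tilde w(u,v)$. Each function is stored as a list of intervals of the ordering on which it is constant. The *size* of the table is the total number of intervals. The table is *$\eta$-accurate* if $|\tilde w(u,v)-w(u,v)|\le\eta$ for all $u$ and $v$. It need not be symmetric.

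Algorithm 1 builds nested classes of rows using larger and larger random sets of columns. Rows that agree on one set are likely to differ in only a few columns of the next, so List can find their differences. Those differences determine the next classes. The parameters are
$$L=\lceil4/\zeta\rceil,\qquad b=d^{1/L},\qquad \sigma_L=\frac{\eta^2}{9k^4(L+1)},\qquad \sigma_l=\frac{\sigma_{l+1}^{L+1}}{6h+2}\quad(1\le l<L),$$
$$\gamma=\sigma_1/3,\qquad N=\lceil2\gamma^{-2}\log(kd)\rceil .$$
When a class $C$ is created, an arbitrary member $\lambda(C)$ becomes its *leader*. Classes at different levels are treated as distinct objects, even if they have the same members.

> **Algorithm 1: Step table of mutual informations**
>
> 1. Draw $N$ samples. For $l=1,\dots,L-1$, form $J_l$ by including each variable independently with probability $b^l/d$. Set $A=[d]$.
> 2. While $A\neq\emptyset$, perform the following *pass*.
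>
>    (a) Let $\mathcal P_0$ consist of the single class $A$, and set $S(A)=[d]$.
>
>    (b) For $l=1,\dots,L-1$: run List with threshold $\sigma_l$ and columns $J_l$ on the pairs $(u,\lambda(C))$, for $u\in C\in\mathcal P_{l-1}$. Represent each $u$ by its vector of listed differences, with zeros elsewhere. Run Refine with margin $3\sigma_l$ on each class of $\mathcal P_{l-1}$. Let $\mathcal P_l$ be the collection of resulting classes.
>
>    (c) Call the variables in the classes of $\mathcal P_{L-1}$ *survivors*. Let $\mathcal P_L$ have one singleton class for each survivor.
>
>    (d) For $l=1,\dots,L$: run List with threshold $\sigma_L$ and columns $[d]$ on the pairs $(\lambda(C),\lambda(C'))$, where $C\in\mathcal P_l$ and $C\subseteq C'\in\mathcal P_{l-1}$. This gives
>    $$S(C)=\{v:\Delta_v(\lambda(C),\lambda(C'))>\sigma_L\}.$$
>
>    (e) Append the survivors to the ordering so that those in any one class are consecutive. Remove them from $A$.
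> 3. Output the following function as a step table. Given $u$ and $v$, consider the pass in which $u$ survived, and let $C$ be its deepest class with $u\in C$ and $v\in S(C)$. Then $\tilde w(u,v)$ is the mutual information of the table $\hat P_{\lambda(C)v}$.

**Theorem 5.4.** *Suppose $X$ has an $r$-state tree representation, and let $\eta\in(0,1)$. Algorithm 1 uses $\mathrm{poly}(\log\log d/\eta)\log d$ samples. With probability at least $1-1/d$, it runs in time $d^{2\omega/3+\zeta}\,\mathrm{poly}(1/\eta)$ and outputs an $\eta$-accurate step table of size $d^{1+\zeta}\,\mathrm{poly}(1/\eta)$.*

### 5.4 Our Algorithm for Finding the Tree

Algorithm 2 runs the threshold searches of [6] on the step table. Because the table may be asymmetric, the searches follow directed arcs.

> **Algorithm 2: Chow-Liu tree**
>
> 1. Run Algorithm 1 with $\eta=\epsilon/3$. Let $M=\lceil(\log k)/\eta\rceil$, and let $\hat T$ have no edges.
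> 2. For $m=M,M-1,\dots,0$:
>
>    (a) Let $G_m$ have an arc $u\to v$ whenever $\tilde w(u,v)\ge m\eta$. Mark all nodes unvisited.
>
>    (b) While some node is unvisited, run breadth-first search from it in $G_m$, entering only unvisited nodes.
>
>    (c) Whenever a search enters $v$ from $u$, add $\{u,v\}$ to $\hat T$ unless this closes a cycle.
> 3. Return $\hat T$.

**Theorem 5.5.** *Suppose $X$ has an $r$-state tree representation, and let $\epsilon\in(0,1)$. Algorithm 2 uses $\mathrm{poly}(\log\log d/\epsilon)\log d$ samples. With probability at least $1-1/d$, it runs in time $d^{2\omega/3+\zeta}\,\mathrm{poly}(1/\epsilon)$ and outputs an $\epsilon$-Chow-Liu tree.*

**Corollary 5.6.** *With the same probability, the output satisfies both of the following.*

1. *$\mathrm{KL}(P\|P_{\hat T})\le\min_T\mathrm{KL}(P\|P_T)+\epsilon d$. The minimum is zero if $P$ is tree-structured.*
2. *Suppose a spanning tree $T$ has $w(e)>w(u,v)+\epsilon$ for every non-edge $\{u,v\}$ and every edge $e$ on its path from $u$ to $v$. Then $\hat T=T$.*

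The margin in the second statement is the usual parameter in analyses of exact recovery by the Chow-Liu algorithm [18].

### 5.5 Our Algorithm for Mixtures

A mixture of trees [17] with different edge sets need not have bounded treewidth. A change of parameters handles this case as well.

**Theorem 5.7.** *Suppose $P$ is a mixture of $p\ge2$ distributions, each with its own $r$-state tree representation. A variant of Algorithm 2 has the guarantees of Theorem 5.5, with running time*
$$d^{\,2-\frac{3-\omega}{p(4-\omega)}+\zeta}\,\mathrm{poly}(1/\epsilon).$$

### 5.6 Lower Bounds

In the light bulb problem, the variables are independent uniform signs, except for one pair with correlation $\rho$. This distribution is tree-structured. The planted pair has mutual information at least $\rho^2/2$, and every other pair has none.

For $\epsilon<\rho^2/2$, an $\epsilon$-Chow-Liu tree must therefore contain the planted pair as an edge, and checking its $d-1$ edges identifies that pair. So any exponent achieved in Theorem 5.5 is also achieved for the light bulb problem. The best published exponent for that problem that does not depend on $\rho$ is, as far as we know, $2\omega/3$ [2, 14].

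The next theorem shows that the assumption on $P$ cannot simply be dropped.

**Theorem 5.8.** *Assume SETH for randomized algorithms. For every $c>0$, there is an $\epsilon>0$ such that no algorithm running in time $O(d^{2-c})$ outputs an $\epsilon$-Chow-Liu tree with probability $2/3$ for every distribution on $\{-1,1\}^d$.*

### 5.7 Comparison to Prior Work

The classical algorithm takes time $\Omega(d^2)$, as does Bresler's algorithm for Ising models of bounded degree [7]. Algorithms that list large correlations [14, 22, 23] are subquadratic only when most pairs are weakly correlated. Approximate spanning tree algorithms for Hamming space [1] apply to unbiased binary variables, but their exponent tends to 2 as the accuracy is refined. By Theorem 5.8, this is unavoidable under SETH for any method that gives our guarantee without using the structure of $P$. Theorem 5.5 allows every pair to be correlated and has one exponent for all $\epsilon$.

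The entropy estimator of [6] is nearly linear in $d$, is locally private, and reads two coordinates of each sample. Our algorithm reads whole samples and makes no privacy claim. With two coordinates per sample, finding the tree takes $\Omega(d^2)$ observations, because on a light bulb instance the algorithm sees only independent uniform bits until it queries the planted pair.

## 6 Conclusion and Future Work

We showed that Chow-Liu trees of tree-structured distributions, and of latent models of bounded treewidth, can be found with the same exponent as the best published algorithms for a single planted correlation.

The result is asymptotic, and we have not implemented the algorithm. It relies on fast matrix multiplication, and the degree of its polynomial in $1/\epsilon$ grows quickly with $k$, $r$ and $1/\zeta$. It beats quadratic time for $\epsilon\ge d^{-c}$, where $c>0$ is a small constant, and it needs more samples than the classical algorithm. It remains open whether subquadratic time is compatible with the optimal sample complexity. Another question is whether the weaker KL guarantee of Corollary 5.6 can be achieved for arbitrary distributions, which Theorem 5.8 does not exclude.

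## A Proof of Lemma 5.1

The argument follows [14, 23]. Call a pair *large* if $|\rho_{ij}|>\sigma$ and *small* if $|\rho_{ij}|\le\sigma^{L+1}$.

**Detection.** Let $g\le\lceil d^{1/3}\rceil$, and suppose each family consists of at most $g^2$ blocks of at most $g$ vectors. We give a test that flags every pair of blocks containing a large pair, and flags no pair of blocks containing only small pairs. It fails with probability at most $d^{-20}$ and takes time
$$O(g^{2\omega}d^{1/L}\sigma^{-4}).\tag{2}$$

Let $q$ be the least positive integer with $\sigma^{Lq}\le1/(20\sqrt g)$. Then $q=O(\log d)$ and $\sigma^{-2q}=O(\sigma^{-2}g^{1/L})$. Set $E=\lceil c_0\sigma^{-2q}\log d\rceil$ for a large constant $c_0$, and set $R=gE$.

For $\alpha=(t_1,\dots,t_q)\in[N]^q$, write $x^\alpha=\prod_s x(t_s)$. If $\alpha$ is uniform, then $\mathrm E[x_i^\alpha y_j^\alpha]=\rho_{ij}^q$. Draw independent uniform tuples $\alpha_1,\dots,\alpha_R,\alpha'_1,\dots,\alpha'_R$, and define
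$$\kappa_{ij}=\Big(\frac1R\sum_s x_i^{\alpha_s}y_j^{\alpha_s}\Big)\Big(\frac1R\sum_t x_i^{\alpha'_t}y_j^{\alpha'_t}\Big).$$
By Hoeffding's inequality, with probability at least $1-d^{-21}$, both factors are within $\sigma^q/(20\sqrt g)$ of $\rho_{ij}^q$ for all $i,j$. On this event,
$$|\kappa_{ij}|\ge0.9\,\sigma^{2q}\ \text{ for large pairs},\qquad|\kappa_{ij}|\le\frac{\sigma^{2q}}{100g}\ \text{ for small pairs}.$$

Draw independent uniform signs $\xi_i$ and $\xi'_j$. For blocks $B$ and $B'$, let
$$W_{BB'}=\sum_{i\in B,\,j\in B'}\xi_i\xi'_j\kappa_{ij}.$$
If all pairs in $B\times B'$ are small, then $\mathrm E[W_{BB'}^2]=\sum\kappa_{ij}^2\le10^{-4}\sigma^{4q}$. In that case $|W_{BB'}|\ge0.9\sigma^{2q}$ has probability at most $1/8100$.

If $(i,j)$ is large, fix all signs other than $\xi_i$ and $\xi'_j$. The average of $\xi_i\xi'_jW_{BB'}$ over the four remaining choices is $\kappa_{ij}$. So $|W_{BB'}|\ge0.9\sigma^{2q}$ has probability at least $1/4$.

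Repeat $O(\log d)$ times with fresh signs, and flag $(B,B')$ if this event occurs in at least one eighth of the repetitions. Hoeffding's inequality and a union bound give the claimed failure probability.

**Cost of detection.** Define $R\times R$ matrices
$$U_B(s,t)=\sum_{i\in B}\xi_i\,x_i^{\alpha_s}x_i^{\alpha'_t},\qquad V_{B'}(s,t)=\sum_{j\in B'}\xi'_j\,y_j^{\alpha_s}y_j^{\alpha'_t}.$$
Then $W_{BB'}=R^{-2}\sum_{s,t}U_B(s,t)V_{B'}(s,t)$.

Computing the monomials takes time $O(g^3Rq)=O(g^4Eq)$. Each $U_B$ or $V_{B'}$ is a product of an $R\times g$ and a $g\times R$ matrix, so together they take time $E^2g^{2+\omega+o(1)}$. All values $W_{BB'}$ come from one product of a $g^2\times R^2$ and an $R^2\times g^2$ matrix, which takes time $E^2g^{2\omega+o(1)}$. Since $E^2=O(\sigma^{-4}d^{2/(3L)}\log^2d)$, the bound (2) follows.

**Listing.** Run detection on the whole input with $g=\lceil d^{1/3}\rceil$. At most $Q$ pairs of blocks are flagged. On each of them, run detection again with block size $\lceil g^{1/3}\rceil=O(d^{1/9})$. At most $Q$ pairs of these smaller blocks are flagged in total. Compute all of their inner products directly, at a cost of $O(d^{2/9}N)$ per pair of blocks, and output the large pairs. Adding the costs and the failure probabilities proves the lemma. ∎

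## B Proof of Lemma 5.2

The case $J=\emptyset$ is trivial. Otherwise, mark the nodes $z(v)$ for $v\in J$ in the tree of the representation, and let $U$ be the smallest subtree containing them. Every leaf of $U$ is marked, so fewer than $|J|$ nodes have degree at least 3 in $U$.

Cutting $U$ at these nodes and at the marked nodes divides it into at most $2|J|$ paths. The interior nodes of each path are unmarked and have degree 2 in $U$. If $U$ is a single node, we regard it as one path.

Assign each variable $u$ to a path containing the node of $U$ closest to $z(u)$. Let $s$ and $t$ be the endpoints of that path. Every route from $z(u)$ to a marked node contains $s$ or $t$. Hence $X_u$ and $X_v$ are conditionally independent given $(Y_s,Y_t)$ for every $v\in J$, and
$$P_{uv}(a,a')=\sum_y\Pr[X_u=a,\,(Y_s,Y_t)=y]\;\Pr[X_v=a'\mid(Y_s,Y_t)=y].\tag{3}$$
The sum is over the at most $r^2$ values $y$ of positive probability.

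For a fixed path, only the first factors in (3) depend on $u$. They form a table of at most $kr^2$ numbers in $[0,1]$. Divide $[0,1]$ into $\lceil r^2/\gamma\rceil$ equal intervals. Put two variables in the same part if they have the same path and each pair of corresponding table entries lies in the same interval.

There are at most $\Lambda|J|$ parts. Within a part, (3) varies by at most $r^2\cdot\gamma/r^2=\gamma$. ∎

## C Proof of Lemma 5.3

**One split.** Suppose the values of a collection $F$ in some coordinate have range greater than $2h\mu$. Let $c$ be a median of these values. After negating the coordinate if necessary, some value exceeds $c+h\mu$.

Let $f_t$ be the fraction of values that exceed $c+t\mu$. Then $f_0\le1/2$ and $f_h\ge1/d$. If $f_{t+1}^\beta<f_t$ held for every $t<h$, we would have
$$f_h<2^{-\beta^{-h}}\le\frac1{2d},$$
a contradiction. So there is a $t<h$ with $f_{t+1}^\beta\ge f_t$.

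Let $F^-$ contain the vectors with value at most $c+t\mu$, and let $F^+$ contain those with value greater than $c+(t+1)\mu$. Both are nonempty, and
$$\frac{|F^-|^\beta+|F^+|^\beta}{|F|^\beta}=(1-f_t)^\beta+f_{t+1}^\beta\ge(1-f_t)+f_t=1.\tag{4}$$
A *split* replaces $F$ by $F^-$ and $F^+$ and discards the other vectors of $F$.

**The procedure.** Start with $C$ and process the coordinates in turn. For each coordinate, split until every collection has range at most $2h\mu$ in it. Later splits cannot increase this range, which gives the first property. Vectors in different final collections were separated by some split, which gives the second. Inequality (4) gives the third.

**Running time.** Store each collection as a doubly linked list with its size, and give each vector a pointer to its collection. For a given coordinate, only collections with a nonzero entry in it need to be examined.

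Within such a collection, treat the vectors with value zero as one item with a multiplicity. A split never separates them, so they either keep the old list or are all discarded. A split therefore costs $O(h+\log d)$ per nonzero entry, plus $O(1)$ per discarded vector. Each split reduces the range by more than $\mu$, so each nonzero entry takes part in at most $2/\mu$ splits. Each vector is discarded at most once. ∎

## D Proof of Theorem 5.4

Since $L$ is constant and $h=O(\log\log d)$, both $1/\sigma_1$ and the value $\Lambda$ in Lemma 5.2 are at most $\mathrm{poly}(\log\log d/\eta)$. This gives the bound on $N$. Note also that $\sigma_1\le\dots\le\sigma_L$.

**Good events.** By Hoeffding's inequality, with probability at least $1-d^{-2}$,
$$\|\hat P_{uv}-P_{uv}\|_\infty\le\gamma\quad\text{for all }u,v.\tag{5}$$
Fix samples satisfying (5). For $0\le l<L$, define
$$D_l(u,u')=\{v:\Delta_v(u,u')>\sigma_{l+1}^{L+1}\},\qquad s_l=5d\,b^{-l}\log d.$$
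These sets do not depend on the random columns. With probability $1-O(d^{-3})$, the following hold for all $1\le l<L$ and all $u,u'$:

- (E1) $|J_l|\le30\,b^l\log d$.
- (E2) If $|D_l(u,u')|>s_l$, then $J_l$ meets $D_l(u,u')$.
- (E3) If $|D_{l-1}(u,u')|\le s_{l-1}$, then $|J_l\cap D_{l-1}(u,u')|\le30\,b\log d$.

Indeed, for a fixed pair, (E2) fails with probability at most $\exp(-s_lb^l/d)=d^{-5}$. The counts in (E1) and (E3) have means at most $b^l$ and $5b\log d$, so the Chernoff bound applies. A union bound finishes the claim.

We assume these events from now on. We also assume that every call to List, each made with fresh randomness, meets the guarantee of Lemma 5.1. We will see that there are $O(d^{1/L}\log d)$ calls, so the total failure probability is at most $1/d$.

**Rows in a class differ in few columns.** In every pass and for every $0\le l<L$,
$$|D_l(u,u')|\le s_l\quad\text{whenever $u$ and $u'$ share a class of }\mathcal P_l.\tag{6}$$
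For $l=0$, this holds because $s_0\ge d$.

For $l\ge1$, the variables $u$ and $u'$ were compared with the same leader in step (b). The vectors given to Refine differ from their full vectors of differences by at most $\sigma_l$ in each entry. The first property of Lemma 5.3 therefore gives
$$\Delta_v(u,u')\le6h\sigma_l+2\sigma_l=\sigma_{l+1}^{L+1}\quad\text{for all }v\in J_l.$$
So $J_l$ misses $D_l(u,u')$, and (6) follows from (E2).

**There are few classes.** In every pass and for every $1\le l\le L$,
$$|\mathcal P_l|=O(\Lambda\,b^l\log d).\tag{7}$$
For $l=L$, this holds because $b^L=d$.

For $l<L$, take $u$ and $u'$ in different classes of $\mathcal P_l$. They were first separated at some level $j\le l$, where they were compared with the same leader. The second property of Lemma 5.3 gives a column $v\in J_j$ with
$$\Delta_v(u,u')>3\sigma_j-2\sigma_j\ge\sigma_1=3\gamma.$$
By (5), $\|P_{uv}-P_{u'v}\|_\infty>\gamma$. Thus the leaders of $\mathcal P_l$ lie in distinct parts of the partition that Lemma 5.2 gives for $J_1\cup\dots\cup J_l$. Now (7) follows from (E1).

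**There are few passes.** By the third property of Lemma 5.3, the sum $\sum_{C\in\mathcal P_l}|C|^\beta$ does not decrease with $l$. The number of survivors of a pass is therefore
$$\sum_{C\in\mathcal P_{L-1}}|C|\ \ge\sum_{C\in\mathcal P_{L-1}}|C|^\beta\ \ge\ |A|^\beta\ \ge\ |A|\,d^{-1/L}.$$
So $A$ is empty after $O(d^{1/L}\log d)$ passes.

**Accuracy.** Let $C_0\supseteq\dots\supseteq C_L=\{u\}$ be the classes of a survivor $u$. Let $C_l$ be the deepest one with $v\in S(C_l)$, which exists because $S(C_0)=[d]$. For each $j>l$ we have $\Delta_v(\lambda(C_j),\lambda(C_{j-1}))\le\sigma_L$. The triangle inequality and (5) give
$$\|\hat P_{\lambda(C_l)v}-P_{uv}\|_\infty\le(L+1)\sigma_L.$$

For $x,y\in[0,1]$ we have $|x\log x-y\log y|\le\sqrt{|x-y|}$. If two joint distributions on $[k]^2$ differ by at most $t$ in each entry, their mutual informations therefore differ by at most $k^2\sqrt t+2k\sqrt{kt}\le3k^2\sqrt t$. With $t=(L+1)\sigma_L$, this equals $\eta$.

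**Size.** In step (d), both leaders of a pair belong to the same class of $\mathcal P_{l-1}$. Since $\sigma_L^{L+1}\ge\sigma_l^{L+1}$, bound (6) shows that they differ by more than $\sigma_L^{L+1}$ in at most $s_{l-1}$ columns. So each application of Lemma 5.1 in this step has
$$Q\le|\mathcal P_l|\,s_{l-1}=O(\Lambda\,b\,d\log^2d).\tag{8}$$
The same bound holds for the total size of the sets $S(C)$ in one pass.

The survivors in each class form an interval, and any two such intervals are nested or disjoint. If $v$ belongs to $n_v$ of the sets $S(C)$ in a pass, then $\tilde w(\cdot,v)$ has at most $2n_v$ constant pieces on the survivors of that pass. A sweep over the sorted endpoints finds these pieces, and each value takes time $O(N)$ to compute. Summing over passes gives size
$$O(\Lambda\,d^{1+2/L}\log^3d)\le d^{1+\zeta}\,\mathrm{poly}(1/\eta).$$

**Running time.** By (6) and (E3), each application of Lemma 5.1 in step (b) has $Q\le30\,bd\log d$, so the final bound in (8) covers these too. Since $\omega\ge9/4$, we have $1+2\omega/9\le2\omega/3$. Each of the $O(1)$ calls to List in a pass thus takes time
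$$O\big(\Lambda\,d^{2\omega/3+2/L}N\sigma_1^{-4}\log^2d\big).$$
Refine receives $O(bd\log d)$ nonzero entries per level. The calls to Refine and the construction of the table therefore take time $bd\cdot\mathrm{poly}(\log d/\eta)$ per pass.

Multiplying by the number of passes gives $d^{2\omega/3+3/L}\,\mathrm{poly}(\log d/\eta)$. Since $4/L\le\zeta$, this is at most $d^{2\omega/3+\zeta}\,\mathrm{poly}(1/\eta)$. ∎

## E Proofs of Theorem 5.5 and Corollary 5.6

Assume that Algorithm 1 succeeds.

**Correctness.** Fix $u\ne v$, and let $m=\max\{0,\lfloor w(u,v)/\eta\rfloor-1\}$. Both $\tilde w(u,v)$ and $\tilde w(v,u)$ are at least $m\eta$, so $G_m$ contains both arcs between $u$ and $v$. The first search in stage $m$ that visits one of them therefore also visits the other. At the end of that stage, they are connected in $\hat T$.

Every edge added by then has true weight at least
$$(m-1)\eta\ge w(u,v)-3\eta=w(u,v)-\epsilon.$$
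Since $\hat T$ stays acyclic, the path from $u$ to $v$ does not change later. Thus $\hat T$ is a spanning tree and an $\epsilon$-Chow-Liu tree.

**Running time.** In stage $m$, keep a bucket for each dyadic interval of the ordering. For every constant piece of $\tilde w(\cdot,v)$ with value at least $m\eta$, divide the piece into $O(\log d)$ dyadic intervals and place $v$ in their buckets.

To expand a node $u$, empty the $O(\log d)$ buckets whose intervals contain $u$, and enter every unvisited node found there. A node removed from a bucket is visited from then on, so no arc to an unvisited node is lost. Cycles are detected by union-find.

Each stage takes time $O(\log d)$ times the size of the table, and there are $O(1/\epsilon)$ stages. This proves Theorem 5.5. ∎

**KL divergence.** We use the identity behind the estimators of [6, 8]. For a spanning tree $T$, let $c_T(\theta)$ be the number of components that remain when only edges of weight at least $\theta$ are kept. There are $d-c_T(\theta)$ such edges, so
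$$w(T)=\int_0^\infty\big(d-c_T(\theta)\big)\,d\theta.$$
The endpoints of an edge of $T$ with weight at least $\theta+\epsilon$ are joined in $\hat T$ by edges of weight at least $\theta$. Hence $c_{\hat T}(\theta)\le c_T(\theta+\epsilon)$, and
$$w(\hat T)\ge\int_\epsilon^\infty\big(d-c_T(\theta)\big)\,d\theta\ge w(T)-\epsilon d.$$
The first claim of the corollary follows from (1).

**Exact recovery.** Suppose an edge $e$ of $T$ is missing from $\hat T$. The path in $\hat T$ between its endpoints contains an edge $\{u,v\}\ne e$ that joins the two components of $T-e$. This pair is a non-edge of $T$ whose path in $T$ contains $e$, so $w(u,v)<w(e)-\epsilon$. That contradicts the definition of an $\epsilon$-Chow-Liu tree. ∎

## F Proof of Theorem 5.7

We make two changes to Algorithm 1.

First, set $b=d^{1/(pL)}$. Pair marginals are linear in the distribution, so we may apply Lemma 5.2 to each mixture component and take the common refinement of the $p$ partitions. It has the property stated in the lemma, with at most $(\Lambda(|J|+1))^p$ parts.

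In Appendix D, bound (7) becomes $|\mathcal P_l|=O((\Lambda b^l\log d)^p)$. This also holds for $l=L$, because $b^{pL}=d$. Bound (8) becomes
$$Q\le d\,b^{1+(p-1)l}\,\mathrm{poly}(\log d/\epsilon)\le b\,d^{2-1/p}\,\mathrm{poly}(\log d/\epsilon).$$
The good events, bound (6), the number of passes and the accuracy argument are unchanged.

Second, implement List with block size $g=\lceil d^{1/(p(8-2\omega))}\rceil$, which is at most $\lceil d^{1/3}\rceil$. Divide each family into groups of $g^3$ vectors. Run the detection test of Appendix A on every pair of groups, and examine the flagged pairs of blocks directly. By (2), this takes time
$$O\big((d^2g^{2\omega-6}+Qg^2)\,d^{1/L}N\sigma^{-4}\big).$$
Both $d^2g^{2\omega-6}$ and $d^{2-1/p}g^2$ are $O\big(d^{2-(3-\omega)/(p(4-\omega))}\big)$.

The remaining factors, including the number of passes, total at most $d^{3/L}\,\mathrm{poly}(\log d/\epsilon)$. The table has size $d^{2-1/p+2/L}\,\mathrm{poly}(\log d/\epsilon)$, so building it and running the searches also fit within the claimed bound. ∎

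## G Proof of Theorem 5.8

We use the following theorem of Rubinstein [21].

> *Assume SETH. For every $c>0$, there are constants $\epsilon_0>0$ and $c_1$ such that the following task cannot be solved in time $O(n^{2-c})$: given two sets $A,B\subseteq\{-1,1\}^D$ of $n$ vectors each, with $D\le c_1\log n$, approximate the least Hamming distance between a vector of $A$ and a vector of $B$ within a factor $1+\epsilon_0$.*

Under SETH for randomized algorithms, the same reduction rules out randomized algorithms for this task.

We may assume $c<1/2$. Choose a constant $\nu>0$ so small that Hamming balls of radius $\nu D$ have at most $n^{1/3}$ points. By enumerating these balls, we can find the least distance in time $\tilde O(n^{4/3})$ whenever it is at most $\nu D$. In the remaining case, an additive error of $\epsilon_0\nu D$ suffices. Set $\epsilon=(\epsilon_0\nu)^2/2$.

Append $D$ ones to each input vector, obtaining vectors $a_u\in\{-1,1\}^{2D}$ for $u\in[d]$, where $d=2n$. Define $X_u=\xi\,a_u(t)$, where the index $t\in[2D]$ and the sign $\xi$ are uniform, independent, and shared by all $u$. Samples of $X$ can be simulated with constant overhead per coordinate read.

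Each $X_u$ is a uniform sign, and $X_u$ and $X_v$ have correlation
$$\rho_{uv}=1-\mathrm{dist}(a_u,a_v)/D\in[0,1].$$
Their mutual information is $f(\rho_{uv})$, where
$$f(\rho)=\tfrac12(1+\rho)\log(1+\rho)+\tfrac12(1-\rho)\log(1-\rho).$$
Since $f'(\rho)=\operatorname{artanh}\rho\ge\rho$, we have $f(\rho^*)-f(\rho)\ge(\rho^*-\rho)^2/2$ for $0\le\rho\le\rho^*\le1$.

Let $\rho^*$ be the correlation of a closest pair in $A\times B$. In an $\epsilon$-Chow-Liu tree, the path joining this pair contains an edge between $A$ and $B$, and that edge has mutual information at least $f(\rho^*)-\epsilon$. Its Hamming distance therefore exceeds the minimum by at most $D\sqrt{2\epsilon}=\epsilon_0\nu D$.

Scanning the $d-1$ edges of the tree finds such a pair. An $O(d^{2-c})$-time algorithm for the tree would thus contradict Rubinstein's theorem. ∎
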